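# Lipschitz Recurrent Neural Networks are Not Universal Filters: A Sharp Hölder Threshold Set by the Sensor Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine how regular a finite dimensional recursion can be if it is to approximate optimal filters uniformly in time, when a bounded scalar sensor is observed in Gaussian noise. We first construct a smooth scalar system with bounded drift, Gaussian initial state and no state noise. Its optimal filter is accurate, but recursions that are Lipschitz in a bounded hidden state do essentially no better than the constant zero at all large times, even with exact arithmetic. The same holds for LSTM, GRU and ReLU networks. We then show that recursions of fixed size that are α-Hölder in the hidden state approximate the optimal filters of all uniformly integrable signals if and only if α < exp(−C), where C is the Shannon capacity of the Gaussian channel with the amplitude bound of the sensor. The approximating recursion is only measurable in the observation, and it stores the model in its initial state.**

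***Index Terms*—Recurrent neural networks, Nonlinear filtering, Finite dimensional filter, Lower bounds, Channel capacity.**

## I. Introduction

Recurrent neural networks (RNNs) can approximate optimal filters on finite time intervals under mild assumptions [1], [2]. For infinite time, Chen, Tao, Xu and Yau [3] proved that the asymptotic $L^1$ error can be made arbitrarily small if the system has a finite dimensional filter (FDF) with uniformly integrable statistics and observations, a contractive update and a uniformly continuous readout. They left systems without an FDF for future work, together with long short term memory (LSTM) and gated recurrent unit (GRU) networks. The time-uniform result of Bishop and Bonilla [2] also assumes a stable finite dimensional recursion.

It is classical that an *exact* FDF need not exist [4], but this does not exclude approximate ones. Lower bounds are known for predictors with finitely many states [5] or a finite window [6]. They are also known for finite precision RNNs on retrieval tasks [7], [8], and [9] relates precision to Lipschitz constants. Our problem differs in two ways. First, the hidden state consists of exact real numbers, so it can store infinitely many bits. Second, the task must be the optimal filter of one smooth time-invariant system with noisy observations. To our knowledge, no impossibility result was known in this setting.

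The obstacle we find is the speed at which stored information can be reached. In $t$ steps, a Lipschitz recursion can reach $O(t)$ digits of its state, and an $\alpha$-Hölder recursion roughly $\alpha^{-t}$ digits. In the same $t$ steps, a sensor of capacity $\mathsf C$ can single out one of roughly $e^{\mathsf Ct}$ facts about the past.

Our contributions, for a bounded scalar sensor in Gaussian noise, are the following:

- We construct a scalar $C^\infty$ system on which Lipschitz recursions and piecewise linear networks of fixed size fail at all large times (Theorem 1). Lipschitz recursions still fail if their constants and radii grow polynomially and their dimension at time $k$ is $o(k/\log^4k)$. Dimension $k$ suffices.
- For every finite $p$, we construct scalar $C^p$ systems whose optimal filters cannot be approximated by $\alpha$-Hölder recursions of fixed size with $\alpha\ge e^{-\mathsf C}$ (Theorem 2).
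- For $\alpha<e^{-\mathsf C}$ and any given accuracy, a single scalar $\alpha$-Hölder recursion approximates the optimal filter of every signal with values in $[-1,1]$. Only its initial state depends on the signal (Theorem 3).

Regularity always refers to the hidden state, and only measurability is required in the observation. Our counterexamples are nonstationary and have no state noise.

Section II collects the definitions and two tools. Section III treats Lipschitz recursions and RNNs. Section IV establishes the threshold, and Section V concludes.

## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm and $\|X\|_1=\mathbb E|X|$. Logarithms are natural unless a base is shown, and $\varphi$ is the density of $\mathcal N(0,1)$. The operator $\mathcal T_K$ clips each coordinate to $[-K,K]$, and $\mathcal T:=\mathcal T_1$.

### B. Discrete filtering problems

Fix $A>0$. We use the model of [3] with a bounded scalar sensor:

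$$
\begin{cases}x_k=f(x_{k-1})+g(x_{k-1})w_{k-1},\\ y_k=h(x_k)+v_k,\qquad |h|\le A.\end{cases}\tag{1}
$$

Here $x_k\in\mathbb R^n$, the sequences $\{w_k\}$ and $\{v_k\}$ are Gaussian white noises, and $v_k\sim\mathcal N(0,1)$. The two noises and $x_0$ are mutually independent. With $Y_k=(y_1,\dots,y_k)$, the optimal estimate is $\mathbb E[x_k|Y_k]$.

**Definition 1.** *For $p\in\mathbb N\cup\{\infty\}$, a scalar $C^p$ system is a system Eq. (1) with $n=1$, $g=0$, $x_0\sim\mathcal N(0,1)$ and $|f|\le4$, in which $f$ and $h$ have bounded continuous derivatives of each finite order up to $p$.*

The states and observations of such a system are uniformly integrable.

### C. Recursive filters

A *recursive filter* has the form

$$
s_k=\eta_k(s_{k-1},y_k),\qquad \hat x_k=\xi_k(s_k),\tag{2}
$$

where $s_0$ is deterministic, $S_k\subset\mathbb R^{d_k}$, and the maps $\eta_k:S_{k-1}\times\mathbb R\to S_k$ and $\xi_k$ are Borel.

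**Definition 2.** *Let $0<\alpha\le1$, and let $d_k$ and $L_k\ge3$ be nondecreasing. The filter Eq. (2) is $\alpha$-Hölder of size $(d_k,L_k)$ if $|s|\le L_k$ on $S_k$ and, for all $y,s,s'$,*

$$
|\eta_k(s,y)-\eta_k(s',y)|\le L_k|s-s'|^\alpha,\qquad|\xi_k(s)-\xi_k(s')|\le L_k|s-s'|^\alpha .
$$

*It is Lipschitz if $\alpha=1$. It has fixed size if $d_k$ and $L_k$ are constant.*

**Example 1.** The RNNs of [3] with a Lipschitz squashing function are Lipschitz filters of fixed size. So are GRU networks with a linear readout. In an LSTM, the gates are bounded and Lipschitz in the hidden state uniformly in $y$, and each cell grows by at most one per step. An LSTM is therefore a Lipschitz filter with constant $d_k$ and $L_k=O(k)$.

The state of a ReLU network can grow exponentially, so we treat it separately.

**Definition 3.** *The filter Eq. (2) is a piecewise linear network if $d_k=d$ is constant and, for some fixed $U$, each $\eta_k$ and $\xi_k$ is computed by a feedforward network with at most $U$ units. Each activation is piecewise affine with at most $U$ pieces and may be discontinuous. No bound is placed on weights or states.*

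Consider a filter with scalar output and times $1\le t<k$. For $u\in\mathbb R^t$, let $F_s(u)$ be the value of $\mathcal T\hat x_k$ when $s_{k-t}=s$ and the next $t$ observations are $u$. The following lemma, proved in Appendix A, limits how much of $s$ can be reached in $t$ steps.

**Lemma 1.** *For $0<\varepsilon<1$ and any probability measure $P$ on $\mathbb R^t$, the family $\{F_s\}$ contains an $\varepsilon$-net in $L^1(P)$ with at most $e^H$ elements, where*

- *$H=K(\alpha,\varepsilon)\,t\,\alpha^{-t}d_k\log L_k$ for an $\alpha$-Hölder filter;*
- *$H=K(d,U,\varepsilon)\,t$ for a piecewise linear network.*

### D. Capacity of the sensor

Let $\mathsf C=\mathsf C(A)$ be the maximal mutual information between $a$ and $a+v$, where $a$ takes values in $[-A,A]$ and is independent of $v\sim\mathcal N(0,1)$. Then $0<\mathsf C\le\frac12\log(1+A^2)$.

Smith [10] proved that the maximum is attained by a finitely supported law $P^*$. Put

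$$
Q(y)=\int\varphi(y-a)P^*(da),\qquad \imath(a,y)=\log\frac{\varphi(y-a)}{Q(y)}.
$$

His optimality condition states that

$$
\mathbb E\,\imath(a,a+v)\le\mathsf C\quad\text{for every fixed }a\in[-A,A].\tag{3}
$$

A direct computation gives

$$
\imath(a,a+v)=-\log\int e^{v(a'-a)-(a'-a)^2/2}P^*(da').\tag{4}
$$

This function of $v$ is $2A$-Lipschitz. It is nonconstant because $P^*$ is not a point mass. Hence, for $a\sim P^*$, the variable $\imath(a,a+v)$ has mean $\mathsf C$ and finite positive variance. Let $\Lambda_b$ be the sum of $b$ independent copies of it.

A *$(b,r)$ code* assigns a codeword in $[-A,A]^b$ to each message in $\{\pm1\}^r$. Its decoder sees the codeword in standard Gaussian noise and returns a message or an erasure. For a uniform message, let $P_c$ be the probability that the correct message is returned, and $P_w$ the probability that a wrong one is returned. The next lemma is a form of Shannon's random coding bound [11], proved in Appendix B.

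**Lemma 2.** *Let $b,r\ge1$, $\gamma\in\mathbb R$ and $\theta=2^re^{-\gamma}$. There is a $(b,r)$ code with letters in the support of $P^*$ such that*

$$
P_c\ge\mathbb P(\Lambda_b>\gamma)-2\sqrt\theta,\qquad P_w\le3\sqrt\theta .
$$

## III. An Optimal Filter that RNNs Cannot Approximate

In this section, we first show that scalar systems can imitate any process on a finite alphabet. We then design a process that is hard to filter recursively.

### A. Realization by scalar systems

Let $\sigma_k=(z_k,a_k)$, $k\ge1$, be a process independent of $\{v_k\}$, with values in a finite set $\Sigma\subset\{\pm1\}\times[-A,A]$. Let $W_k$ be the number of values that $(\sigma_1,\dots,\sigma_k)$ takes with positive probability. Define the ideal observations $y_k^\circ=a_k+v_k$ and their history $Y_k^\circ$. Choose a Borel function $m_k$ with values in $[-1,1]$ and a number $V_k$ by

$$
m_k(Y_k^\circ)=\mathbb E[z_k|Y_k^\circ],\qquad V_k=\mathbb E\big[m_k(Y_k^\circ)^2\big].
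$$

For a recursive filter, $\hat x_k^\circ$ denotes its output on the ideal observations.

**Lemma 3.** *Let $0<\delta<1$. Assume that $p<\infty$, or that $p=\infty$ and $\log W_k=o(k)$. Then there is a scalar $C^p$ system such that, for all $k\ge1$ and all recursive filters,*

$$
\|\mathbb E[x_k|Y_k]\|_1\le1+\delta,\qquad\|x_k-\mathbb E[x_k|Y_k]\|_1\le1-V_k+\delta,\tag{5}
$$

$$
\|\hat x_k-\mathbb E[x_k|Y_k]\|_1\ge V_k-\mathbb E[z_k\mathcal T\hat x_k^\circ]-\delta.\tag{6}
$$

*Proof.* Put $\delta_0=\delta/14$. We encode the whole process in $x_1$, let $f$ read it off, and then compare the two models.

**Step 1:** Divide $\mathbb R$ into intervals whose Gaussian measures are the probabilities of the values of $\sigma_1$. Subdivide them according to the law of $(\sigma_1,\sigma_2)$, and so on. This realizes the process as $\sigma_k=\sigma_k(x_0)$, where $\sigma_k(\cdot)$ is a step function with fewer than $W_k$ jumps.

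For $\sigma=(z,a)\in\Sigma$, choose distinct numbers $c(\sigma)\in[-1,1]$ with $|c(\sigma)-z|\le\delta_0/2$. Let $G_k$ be the convolution of $c(\sigma_k(\cdot))$ with a standard mollifier of radius $\delta_0/(8k^2W_k)$. Then $|G_k|\le1$, and $G_k=c(\sigma_k(\cdot))$ outside an exceptional set of length at most $\delta_0/(4k^2)$. For each $j$, the $j$th derivative of $G_k$ is $O((k^2W_k)^j)$.

For $0<\lambda\le1/2$, set

$$
G=\sum_{k\ge1}\lambda^{k-1}G_k,
$$

so that $|G|\le2$. If $p<\infty$, we require $\lambda|\Sigma|^p<1$. Since $W_k\le|\Sigma|^k$, the series and its first $p$ derivatives then converge uniformly. If $\log W_k=o(k)$, all its derivatives converge uniformly. In both cases these derivatives are bounded.

**Step 2:** Decrease $\lambda$ until the intervals $I_\sigma=[c(\sigma)-4\lambda,c(\sigma)+4\lambda]$ are disjoint and have total length at most $\delta_0/2$. Let $\zeta_\sigma:\mathbb R\to[0,1]$ be smooth, supported in $I_\sigma$, and equal to one within distance $2\lambda$ of $c(\sigma)$. Define

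$$
f(x)=\sum_\sigma\zeta_\sigma(x)\frac{x-c(\sigma)}{\lambda}+\Big(1-\sum_\sigma\zeta_\sigma(x)\Big)G(x),\qquad h(x)=\sum_{\sigma=(z,a)}a\,\zeta_\sigma(x).
$$

This is a scalar $C^p$ system.

Let $E$ be the event that $x_0$ avoids all $I_\sigma$ and all exceptional sets. Since $\varphi\le1$, we have $\mathbb P(E)\ge1-\delta_0$. The numbers $X_k=\sum_{j\ge0}\lambda^jc(\sigma_{k+j})$ satisfy $|X_k-c(\sigma_k)|\le2\lambda$, so $f(X_k)=X_{k+1}$. On $E$ we also have $x_1=G(x_0)=X_1$. Therefore, on $E$,

$$
Y_k=Y_k^\circ\quad\text{and}\quad|x_k-z_k|\le\delta_0\qquad\text{for all }k\ge1.\tag{7}
$$

**Step 3:** For Borel $\phi$ with $|\phi|\le1$, the variable $\phi(Y_k^\circ)(z_k-m_k(Y_k^\circ))$ has mean zero. It differs from $\phi(Y_k)(x_k-m_k(Y_k))$ by at most $\delta_0$ on $E$, and by at most $7$ elsewhere. Taking the supremum over $\phi$ gives

$$
\|\mathbb E[x_k|Y_k]-m_k(Y_k)\|_1\le8\delta_0.\tag{8}
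$$

Since $z_k=\pm1$, we have $\|z_k-m_k(Y_k^\circ)\|_1=\mathbb E[1-z_km_k(Y_k^\circ)]=1-V_k$. Thus $\|x_k-m_k(Y_k)\|_1\le1-V_k+6\delta_0$ by Eq. (7), and Eq. (5) follows from Eq. (8).

Clipping does not increase the distance to $m_k$. Using Eq. (7) and $|m_k|\le1$, we get

$$
\begin{aligned}
\|\hat x_k-m_k(Y_k)\|_1&\ge\|\mathcal T\hat x_k^\circ-m_k(Y_k^\circ)\|_1-2\delta_0\\
&\ge\mathbb E\big[m_k(Y_k^\circ)\big(m_k(Y_k^\circ)-\mathcal T\hat x_k^\circ\big)\big]-2\delta_0\\
&=V_k-\mathbb E[z_k\mathcal T\hat x_k^\circ]-2\delta_0 .
\end{aligned}
$$

Together with Eq. (8), this proves Eq. (6). □

### B. Pointer processes

We now turn the index lookup task of [7] into a process that keeps querying its own past.

Divide time into consecutive slots $i=1,2,\dots$ of lengths $b_i$. In slot $i$, the values $a_k$ spell the codeword of a uniform message $\beta_i\in\{\pm1\}^{r_i}$ under a $(b_i,r_i)$ code. The messages are independent, and all codes use one finite alphabet. Let $\chi_i$ be the first entry of $\beta_i$.

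Given integers $q_i$, read the messages $\beta_{i-q_i},\dots,\beta_{i-1}$ together as a uniform integer

$$
J_i\in\{1,\dots,N_i\},\qquad N_i=2^{r_{i-q_i}+\dots+r_{i-1}}.
$$

**Definition 4.** *Assume that $q_i\ge1$ and $q_i+N_i\le i/2$ for all large $i$. The pointer process $(z_k,a_k)$ has*

$$
z_k=\chi_{\,i-q_i-J_i}\quad\text{for all }k\text{ in slot }i\tag{9}
$$

*for these $i$, and $z_k=1$ in the finitely many other slots.*

An observer who keeps the whole history can decode the $q_i$ pointer slots, decode the slot they point to, and report its first entry. Call this estimate $\phi_k$, with $\phi_k=0$ if an erasure occurs. It uses only slots in $[i/2,i)$. From $m_k^2\ge2m_k\phi_k-\phi_k^2$ we obtain

$$
V_k\ge\mathbb P(\phi_k=z_k)-3\,\mathbb P(\phi_k=-z_k).\tag{10}
$$

The pointer slots, with their noise, are independent of all earlier slots. So if every code in slots $[i/2,i)$ has $P_c\ge1-e_i$, a union bound gives

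$$
V_k\ge1-4(q_i+1)e_i.\tag{11}
$$

A recursive filter has only a short time to follow the pointer. The next lemma is an analog counterpart of the counting argument for real-time Turing machines [12].

**Lemma 4.** *Let $k$ lie in a slot $i$ where Eq. (9) applies, and let $k-t$ be the last time before slot $i-q_i$. Then, with $H$ as in Lemma 1,*

$$
\mathbb E[z_k\mathcal T\hat x_k^\circ]\le\varepsilon+\sqrt{2H/N_i}.\tag{12}
$$

*Proof.* Let $s$ be the hidden state at time $k-t$ under the ideal observations. Put $\tau_j=\chi_{i-q_i-j}$ for $1\le j\le N_i$, and $u=(y^\circ_{k-t+1},\dots,y^\circ_k)$. Then $(s,\tau)$ is independent of $(J_i,u)$, and $z_k\mathcal T\hat x_k^\circ=\tau_{J_i}F_s(u)$.

Let $\{F^l\}$ be the net of Lemma 1 for the law of $u$, and put $c_{lj}=\mathbb E[F^l(u)|J_i=j]\in[-1,1]$. Then

$$
\mathbb E[\tau_{J_i}F_s(u)\,|\,s,\tau]\le\varepsilon+\max_l\frac1{N_i}\sum_{j=1}^{N_i}c_{lj}\tau_j .
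$$

The $\tau_j$ are independent uniform signs, so each average is sub-Gaussian with variance proxy $1/N_i$. The expected maximum of at most $e^H$ such variables is at most $\sqrt{2H/N_i}$. □

### C. Error analysis

**Theorem 1.** *For every $A>0$ and $0<\delta<1$, there is a scalar $C^\infty$ system such that*

$$
\limsup_{k\to\infty}\|x_k-\mathbb E[x_k|Y_k]\|_1\le\delta,\qquad\sup_{k\ge1}\|\mathbb E[x_k|Y_k]\|_1\le1+\delta,\tag{13}
$$

*while*

$$
\liminf_{k\to\infty}\|\hat x_k-\mathbb E[x_k|Y_k]\|_1\ge1-\delta\tag{14}
$$

*for every piecewise linear network, and for every Lipschitz filter with $d_k\log L_k=o(k/\log^3k)$.*

*Proof.* **Step 1:** Take $r_i=1$, $b_i=\lceil\log(i+1)\rceil$ and $q_i=\lfloor\log_2i\rfloor-2$. Then $i/8<N_i\le i/4$ for large $i$, so Definition 4 applies. Send the message $\pm1$ by repeating $\pm A$, and decode by the sign of the sum.

The decoding error in slot $i$ is at most $e^{-A^2b_i/2}\le i^{-A^2/2}$, so $V_k\to1$ by Eq. (11). If $k$ lies in slot $i$, then $W_k\le2^i$ and $i=o(k)$. Lemma 3 therefore provides a scalar $C^\infty$ system satisfying Eq. (13).

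**Step 2:** Since $i\le k\le ib_i$, we have $1/N_i=O(k^{-1}\log k)$ and $t\le(q_i+1)b_i=O(\log^2k)$. For fixed $\varepsilon$, Lemma 1 gives

$$
H/N_i=O\big(k^{-1}d_k\log L_k\,\log^3k\big)\to0
$$

for the Lipschitz filters. For piecewise linear networks it gives $H/N_i=O(k^{-1}\log^3k)$. As $\varepsilon$ is arbitrary, Lemma 4 yields $\limsup_k\mathbb E[z_k\mathcal T\hat x_k^\circ]\le0$. Now Eq. (14) follows from Eq. (6). □

**Remark 1.** By Eq. (13), the constant estimate zero has error at most $1+\delta$. No network of Example 1 asymptotically improves on it by more than $2\delta$, whatever its size and even with time-varying weights. Thus the conclusion of [3, Theorem 4] does not extend to all smooth uniformly integrable systems.

**Remark 2.** The growth condition is optimal up to logarithms. Store each observation $y_j$, clipped at level $K+j$, and read out the conditional mean of $x_k$. The partial derivatives of this readout are conditional covariances of $x_k$ and $h(x_j)$, so they are bounded by $4A$. This is a Lipschitz filter with $d_k=k$ and $L_k=O(k^{3/2})$. Its error tends to zero, uniformly in time, as $K\to\infty$.

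**Remark 3.** No such example can be stationary. For a stationary integrable signal, martingale convergence shows that a finite window of observations approximates the optimal estimate uniformly in time, and Lipschitz functions of the clipped window are dense in $L^1$. The use of repetition to overcome observation noise also appears in van Handel's counterexample on the ergodicity of filters [13].

## IV. The Hölder Threshold

### A. Failure at and above the threshold

We now replace repetition by codes that operate near the capacity.

**Theorem 2.** *Let $A>0$, $0<\delta<1$ and $p\in\mathbb N$.*

1) *There is a scalar $C^p$ system satisfying Eq. (13) on which Eq. (14) holds for every $\alpha$-Hölder filter of fixed size with $\alpha>e^{-\mathsf C}$.*

2) *There is a scalar $C^p$ system on which every $\alpha$-Hölder filter of fixed size with $\alpha\ge e^{-\mathsf C}$ satisfies*

$$
\limsup_{k\to\infty}\|\hat x_k-\mathbb E[x_k|Y_k]\|_1\ge\tfrac14-\delta .
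$$

*Proof.* In both parts, take $b_i=\lceil\sqrt{\log(i+1)}\rceil$ and the codes of Lemma 2, and realize the pointer process by Lemma 3. For large $i$, we have $b_j\in\{b_i-1,b_i\}$ whenever $i/2\le j\le i$. Both choices below give $\log N_i=O(b_i^{5/4})=o(\log i)$, so Definition 4 applies.

**Part 1):** Take

$$
r_i=\max\Big\{1,\Big\lfloor\frac{\mathsf Cb_i-2b_i^{3/4}}{\log2}\Big\rfloor\Big\},\qquad\gamma_i=\mathsf Cb_i-b_i^{3/4},\qquad q_i=\lceil b_i^{1/4}\rceil .
$$

For large $i$, we have $\theta\le\exp(-b_i^{3/4})$. Chebyshev's inequality gives $\mathbb P(\Lambda_{b_i}\le\gamma_i)=O(b_i^{-1/2})$. Hence Eq. (11) holds with $e_i=O(b_i^{-1/2})$, and $V_k\to1$.

Moreover, $\log N_i=(\mathsf C-o(1))q_ib_i$ and $t\le(1+o(1))q_ib_i$. Since $\log(1/\alpha)<\mathsf C$, it follows that $H/N_i=O(t\alpha^{-t}/N_i)\to0$ for each fixed $\varepsilon$. Lemmas 3 and 4 give the claim.

**Part 2):** Take

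$$
r_i=\Big\lceil\frac{\mathsf Cb_i+2\log b_i}{\log2}\Big\rceil,\qquad\gamma_i=\mathsf Cb_i+3\log b_i,\qquad q_i=1 .
$$

Now $\theta\le2/b_i$, and $\mathbb P(\Lambda_{b_i}>\gamma_i)\to1/2$ by the central limit theorem. The codes therefore have $P_c\ge1/2-o(1)$ and $P_w\to0$.

Condition on the message and noise of the pointer slot. By independence, this slot and the slot it points to are both decoded correctly with probability at least $1/4-o(1)$. The event $\phi_k=-z_k$ requires a wrong message in one of these two slots, so its probability tends to zero. Thus $\liminf_kV_k\ge1/4$ by Eq. (10).

Let $k$ be the first time of slot $i$, and write $b=b_{i-1}$. Then $t=b+1$, $N_i\ge b^2e^{\mathsf Cb}$ and $\alpha^{-t}\le e^{\mathsf C(b+1)}$. Hence $H/N_i=O(1/b)\to0$ along these times. The claim follows from Eq. (12) and Eq. (6). □

### B. A universal filter below the threshold

Our filter keeps a finite description of its beliefs about the next $\ell$ steps, for every $\ell$ at once. Longer horizons are stored in deeper digits of the state.

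For $\ell\ge0$, let $\Omega_\ell=[-A,A]^\ell\times\{\pm1\}$. For a probability measure $\mu$ on $\Omega_\ell$, let $p_\mu$ be the density of $(a_1+v_1,\dots,a_\ell+v_\ell,z)$ when $(a_1,\dots,a_\ell,z)\sim\mu$. We write $\|\cdot\|$ for the $L^1$ norm of such densities.

The next lemma is a form of channel resolvability, due to Han and Verdú [14]. Appendix C proves the version we need.

**Lemma 5.** *Let $R>\mathsf C$, $\varepsilon>0$ and $\varepsilon_\ell=\varepsilon/(4(\ell+1)^2)$. There are finite sets $\mathcal M_\ell$ of probability measures on $\Omega_\ell$, with $\log|\mathcal M_\ell|=O(e^{R\ell})$, such that every $\mu$ satisfies $\|p_\mu-p_\nu\|\le\varepsilon_\ell$ for some $\nu\in\mathcal M_\ell$.*

**Theorem 3.** *Let $0<\alpha<e^{-\mathsf C}$ and $\varepsilon>0$. There is a time-invariant $\alpha$-Hölder filter of fixed size, with state space $S\subset[0,1]$, that has the following property. Let $(z_k,a_k)_{k\ge1}$ be any process in $[-1,1]\times[-A,A]$ independent of $\{v_k\}$, and let $y_k=a_k+v_k$. Then some initial state $s_0\in S$ gives*

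$$
\sup_{k\ge1}\|\hat x_k-\mathbb E[z_k|Y_k]\|_1\le\varepsilon .
$$

*Proof.* Using independent auxiliary randomness, replace $z_k$ by a sign with conditional mean $z_k$. This leaves $\mathbb E[z_k|Y_k]$ unchanged, so we may assume $z_k=\pm1$. Fix $\mathsf C<R<R'<\log(1/\alpha)$.

**Step 1:** We define the recursion on $\prod_{\ell\ge0}\mathcal M_\ell$. Order each $\mathcal M_\ell$, and let $\Pi_\ell\mu$ be its first element $\nu$ with $\|p_\mu-p_\nu\|\le\varepsilon_\ell$. For $\nu$ on $\Omega_{\ell+1}$, let $\nu^y$ be the conditional law of $(a_2,\dots,a_{\ell+1},z)$ given $a_1+v_1=y$, computed by Bayes' formula. The update and the readout are

$$
(\nu_\ell)_{\ell\ge0}\longmapsto\big(\Pi_\ell(\nu_{\ell+1}^{\,y})\big)_{\ell\ge0},\qquad\hat x=\int z\,d\nu_0.\tag{15}
$$

The update is Borel because $\nu^y$ is continuous in $y$ in total variation. Neither map depends on the process.

Initially, component $\ell\ge1$ is $\Pi_\ell$ applied to the law of $(a_1,\dots,a_\ell,z_\ell)$. Component $0$ is arbitrary.

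**Step 2:** We bound the error at a fixed time $k$. For $0\le j\le k$, let $\mu_j$ be component $k-j$ of the state at time $j$. It is a function of $y_1,\dots,y_j$, and $\mu_j=\Pi_{k-j}(\mu_{j-1}^{\,y_j})$ for $j\ge1$.

Define a density $P_j$ for $(y_1,\dots,y_k,z)$ as follows. For $l=1,\dots,j$, draw $y_l$ from the first marginal of $p_{\mu_{l-1}}$. Then draw the remaining variables from $p_{\mu_j}$.

Under $P_{j-1}$, the variables $y_1,\dots,y_j$ have the same law as under $P_j$, and the remaining ones have conditional density $p_{\mu_{j-1}^{\,y_j}}$. Hence $\|P_j-P_{j-1}\|\le\varepsilon_{k-j}$. The true density $P$ of $(Y_k,z_k)$ satisfies $\|P-P_0\|\le\varepsilon_k$. Therefore

$$
\|P-P_k\|\le\sum_{\ell\ge0}\varepsilon_\ell\le\varepsilon/2 .
$$

Under $P_k$, the conditional mean of $z$ given the observations is exactly $\hat x_k$. For $|\phi|\le1$, the function $\phi(Y_k)(z-\hat x_k)$ thus has mean zero under $P_k$, and it is bounded by $2$. Its mean under $P$ is consequently at most $\varepsilon$. Taking $\phi$ to be the sign of $\mathbb E[z_k|Y_k]-\hat x_k$ gives the error bound.

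**Step 3:** We store the state in one real number, using a Cantor encoding as in [15]. Label the elements of $\mathcal M_\ell$ by distinct words in $\{0,2\}^{B_\ell}$, where $B_\ell=O(e^{R\ell})$. Put $D_\ell=\lceil Ke^{R'\ell}\rceil$, with $K$ so large that $D_\ell+B_\ell\le D_{\ell+1}$ for all $\ell$. Write the label of $\nu_\ell$ in the ternary places $D_\ell+1,\dots,D_\ell+B_\ell$, and put zeros elsewhere. Let $S$ be the set of numbers obtained, and let $\eta,\xi$ be the maps induced by Eq. (15).

Suppose that $s$ and $s'$ first differ in component $\ell\ge1$. Their updates agree in all components of index less than $\ell-1$. Hence

$$
|s-s'|\ge3^{-D_\ell-B_\ell},\qquad|\eta(s,y)-\eta(s',y)|\le3^{-D_{\ell-1}} .
$$

Since $D_{\ell-1}/(D_\ell+B_\ell)\to e^{-R'}>\alpha$, the sequence $\alpha(D_\ell+B_\ell)-D_{\ell-1}$ is bounded above. This gives the Hölder bound for $\eta$ on such pairs, uniformly in $y$, and on them $\xi(s)=\xi(s')$.

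Pairs that differ in component $0$ are at least $3^{-D_0-B_0}$ apart. Both maps are bounded, so the Hölder bounds hold for these pairs too. □

**Corollary 1.** *Let $A>0$ and $0<\alpha\le1$. The following statements are equivalent:*

1) *$\alpha<e^{-\mathsf C(A)}$.*

2) *For every system Eq. (1) with uniformly integrable states and every $\varepsilon>0$, some $\alpha$-Hölder filter of fixed size satisfies $\limsup_k\|\hat x_k-\mathbb E[x_k|Y_k]\|_1\le\varepsilon$.*

*When they hold, the filter can be taken time-invariant with hidden dimension $n$.*

*Proof.* Assume 1). By uniform integrability, there is $K$ with $\sup_k\|x_k-\mathcal T_Kx_k\|_1\le\varepsilon/2$. Apply Theorem 3 with $a_k=h(x_k)$ and accuracy $\varepsilon/(2nK)$ to each coordinate of $K^{-1}\mathcal T_Kx_k$. Running the $n$ filters in parallel and multiplying their outputs by $K$ gives 2).

If 1) fails, then part 2) of Theorem 2 with $\delta<1/4$ contradicts 2). □

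## V. Conclusion

For a bounded scalar sensor in Gaussian noise, recursions of fixed size approximate the optimal filters of all uniformly integrable signals exactly when their Hölder exponent lies below $e^{-\mathsf C}$. This threshold is less than one for every amplitude $A>0$. Time-uniform approximation theorems for the usual RNNs, such as that of [3], therefore need some assumption beyond smoothness and uniform integrability, and passing to LSTM or GRU networks does not remove this need.

The filter of Theorem 3 shows that the threshold is sharp, but it is not a practical algorithm, since its initial state has infinitely many prescribed digits. We have not determined whether it can be made continuous in the observation, or whether Theorem 1 holds with real analytic coefficients.

## Appendix A: Proof of Lemma 1

For an $\alpha$-Hölder filter, write $L=L_k$. Composing $t$ updates and the readout gives

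$$
|F_s(u)-F_{s'}(u)|\le L^{t+1}|s-s'|^{\alpha^{t+1}} .
$$

Let $\rho=(\varepsilon L^{-t-1})^{\alpha^{-t-1}}$. A maximal $\rho$-separated subset of $S_{k-t}$ yields a uniform $\varepsilon$-net. By comparing volumes, it has at most $(3L/\rho)^{d_k}$ points. Taking logarithms proves the first bound.

For a piecewise linear network, we count sign patterns as in [16]. The unrolled computation has at most $D=U(t+1)$ units. Fix $u$ and a threshold $\vartheta$. Once the pieces used by the earlier units are specified, the input of each unit is an affine function of $s$, and the same is true of the output. Whether $F_s(u)>\vartheta$ is therefore determined by the signs of at most $M=(D+1)U^{D+1}=e^{O(t)}$ affine functions of $s$.

Any $m$ affine functions on $\mathbb R^d$ have at most $(2m+1)^d$ sign patterns. If $l$ pairs $(u,\vartheta)$ are shattered, then $2^l\le(2lM+1)^d$, so $l=O(t)$. Thus $\{F_s\}$ has pseudo-dimension $O(t)$.

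By Haussler's theorem [17], a class of $[-1,1]$-valued functions of pseudo-dimension $l$ contains, for every $P$, an $\varepsilon$-net in $L^1(P)$ of size at most $e(l+1)(4e/\varepsilon)^l$. This proves the second bound. □

## Appendix B: Proof of Lemma 2

We may assume $\theta\le1$. Draw all code letters independently from $P^*$. Say that a codeword $(a_j)$ *passes* if $\sum_j\imath(a_j,y_j)>\gamma$. The decoder returns a message if its codeword is the only one that passes, and erases otherwise.

The transmitted codeword passes with probability $\mathbb P(\Lambda_b>\gamma)$. Any other codeword is independent of the observations, so for it $\exp\sum_j\imath(a_j,y_j)$ has mean one. By Markov's inequality, it passes with probability at most $e^{-\gamma}$.

Averaging over codes gives $\mathbb EP_c\ge\mathbb P(\Lambda_b>\gamma)-\theta$ and $\mathbb EP_w\le\theta$. Hence some code satisfies

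$$
P_c-\theta^{-1/2}P_w\ge\mathbb P(\Lambda_b>\gamma)-2\sqrt\theta .
$$

Both claims follow, since $P_w\ge0$ and $P_c\le1$. □

## Appendix C: Proof of Lemma 5

The case $\ell=0$ only asks for a finite net of an interval. Let $\ell\ge1$ and $u>0$. For $\omega\in\Omega_\ell$, write $p_\omega$ for the density associated with the point mass at $\omega$. Split it as $p_\omega=p'_\omega+p''_\omega$, where

$$
p'_\omega=p_\omega\,\mathbb 1\{p_\omega\le e^{\ell\mathsf C+u}Q^{\otimes\ell}\}.
$$

By Eq. (3) and Eq. (4), the sum $\sum_j\imath(a_j,a_j+v_j)$ has mean at most $\ell\mathsf C$ and is $2A\sqrt\ell$-Lipschitz in $v$. Gaussian concentration gives $\|p''_\omega\|\le e^{-u^2/(8A^2\ell)}$.

Draw $\omega_1,\dots,\omega_M$ independently from $\mu$. At each point, the variance of $M^{-1}\sum_ip'_{\omega_i}$ is at most $M^{-1}e^{\ell\mathsf C+u}Q^{\otimes\ell}p_\mu$. By the Cauchy–Schwarz inequality, the integral of $(Q^{\otimes\ell}p_\mu)^{1/2}$ over $\mathbb R^\ell\times\{\pm1\}$ is at most $\sqrt2$.

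Now round the first $\ell$ coordinates of each $\omega_i$ to a grid in $[-A,A]$ of mesh at most $\rho$. This changes $p_{\omega_i}$ by at most $\sqrt\ell\rho$ in norm. Hence the empirical measure $\nu$ of some $M$ grid points satisfies

$$
\|p_\mu-p_\nu\|\le2e^{-u^2/(8A^2\ell)}+\sqrt{2e^{\ell\mathsf C+u}/M}+\sqrt\ell\rho.\tag{16}
$$

Let $\mathcal M_\ell$ consist of all empirical measures of $M$ grid points. Put $\kappa=(R-\mathsf C)/3$, and take

$$
u=\kappa\ell,\qquad M=\lceil e^{(\mathsf C+2\kappa)\ell}\rceil,\qquad\rho=\ell^{-3}.
$$

For large $\ell$, the right side of Eq. (16) is at most $\varepsilon_\ell$, and $\log|\mathcal M_\ell|=O(M\ell\log\ell)=O(e^{R\ell})$. For the finitely many remaining $\ell$, choose $u$, then $M$, and then $1/\rho$ sufficiently large. □

## References

[1] J. T.-H. Lo, "Synthetic approach to optimal filtering," *IEEE Trans. Neural Networks*, vol. 5, no. 5, pp. 803–811, 1994.

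[2] A. N. Bishop and E. V. Bonilla, "Recurrent neural networks and universal approximation of Bayesian filters," in *Proc. AISTATS*, PMLR 206, pp. 6956–6967, 2023.

[3] X. Chen, Y. Tao, W. Xu, and S. S.-T. Yau, "Recurrent neural networks are universal approximators with stochastic inputs," *IEEE Trans. Neural Networks and Learning Systems*, vol. 34, 2023.

[4] M. Hazewinkel, S. I. Marcus, and H. J. Sussmann, "Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem," *Systems & Control Letters*, vol. 3, pp. 331–340, 1983.

[5] P. Feng and C. Meng, "Recursive memory for prediction and generation," arXiv:2611.13760, 2026.

[6] S. Park and S. Tu, "Short-context prediction in continuous-state dynamical systems," arXiv:2612.21956, 2026.

[7] S. Bhattamishra, M. Hahn, P. Blunsom, and V. Kanade, "Separations in the representational capabilities of transformers and recurrent architectures," arXiv:2406.09347, 2024.

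[8] K. Wen, X. Dang, and K. Lyu, "RNNs are not transformers (yet): The key bottleneck on in-context retrieval," arXiv:2402.18510, 2024.

[9] Y. Zhou, "The impossibility triangle of long-context modeling," arXiv:2605.05066, 2026.

[10] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Information and Control*, vol. 18, pp. 203–219, 1971.

[11] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, pp. 6–25, 1957.

[12] J. Hartmanis and R. E. Stearns, "On the computational complexity of algorithms," *Trans. Amer. Math. Soc.*, vol. 117, pp. 285–306, 1965.

[13] R. van Handel, "On the exchange of intersection and supremum of σ-fields in filtering theory," arXiv:1009.0507, 2010.

[14] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Information Theory*, vol. 39, no. 3, pp. 752–772, 1993.

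[15] H. T. Siegelmann and E. D. Sontag, "Analog computation via neural networks," *Theoretical Computer Science*, vol. 131, pp. 331–360, 1994.

[16] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, pp. 131–148, 1995.

[17] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *J. Combinatorial Theory A*, vol. 69, pp. 217–232, 1995.
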